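# An Information–Computation Gap for Learning Positive One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy Gaussian examples an efficient algorithm needs in order to learn a positive combination of ReLUs on $\mathbb R^d$ to $L_2$-error $\epsilon$. Exhaustive search needs $\tilde O(dk/\epsilon^2)$ examples for $k$ hidden units, and $\tilde O(d/\epsilon^4)$ examples regardless of the width. We prove that low-degree learners attain neither bound. Up to factors polynomial in the degree, they need $dk^2/\epsilon^2$ and $d/\epsilon^6$ examples respectively when $k$, or $1/\epsilon^2$, is just above a power of $d$. The hard networks have independent random weights, and the bound applies to improper learners. We also show that the exponent $6$ can be attained: $\tilde O(d^3/\epsilon^6)$ examples suffice to learn networks of any width in quasi-polynomial time.

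## 1 Introduction

### 1.1 Background and Motivation

Diakonikolas, Kane, Kontonis and Zarifis [DKKZ20] showed that the signs of the coefficients govern the learnability of one-hidden-layer ReLU networks under the Gaussian distribution. For $k$ units with arbitrary signs, correlational statistical query algorithms have complexity $d^{\Omega(k)}$. For positive coefficients, $\tilde O(d)\,\mathrm{poly}(k/\epsilon)$ examples and time $\mathrm{poly}(d/\epsilon)+(k/\epsilon)^{O(k^2)}$ suffice. They asked whether the running time can be made polynomial, and this has recently been achieved [DDWZ26, Zhe26]. We study how far the number of examples can be reduced.

**Definition 1.1 (Positive networks).** Let $\phi(t)=\max(0,t)$. The class $\mathcal C_k^+$ consists of the functions $f(x)=\sum_{i=1}^k\alpha_i\phi(\langle w_i,x\rangle)$ with unit vectors $w_i\in\mathbb R^d$, $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Let $\mathcal C^+=\bigcup_k\mathcal C_k^+$. An example is a pair $(x,f(x)+\xi)$, where $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ are independent.

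The learner must output some function $h$ with $\|h-f\|\le\epsilon$ in the Gaussian $L_2$-norm. With this normalization, the goal agrees with that of [DKKZ20] up to a constant factor.

The statistical picture is classical [Bar94]. Least squares over a net learns $\mathcal C_k^+$ from $\tilde O(dk/\epsilon^2)$ examples. Sampling the units of any $f\in\mathcal C^+$ gives an $\epsilon$-approximation of width $O(1/\epsilon^2)$, so $\tilde O(d/\epsilon^4)$ examples suffice for $\mathcal C^+$. One might hope that a polynomial-time algorithm attains these bounds, at least up to a factor $\mathrm{poly}(d)$.

### 1.2 Our Results

We give evidence against this hope in the low-degree model of estimation [SW22].

**Definition 1.2 (Low-degree learner).** A learner has *degree $D$* if, for every choice of the inputs $x_1,\dots,x_n$, its hypothesis is a polynomial of degree at most $D$ in the labels $y_1,\dots,y_n$. The coefficients are arbitrary square-integrable functions on $\mathbb R^d$ and may depend arbitrarily on the inputs. The learner has *accuracy $\epsilon$* on a class if $\mathbf E\|h-f\|^2\le\epsilon^2$ for every $f$ in the class.

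Only the dependence on the labels is restricted. The model contains kernel regression with any kernel. It also contains every degree-$D$ polynomial in the empirical Chow tensors of all orders, such as unnormalized power iteration on their flattenings. Degree $D$ is commonly used as a proxy for running time $\exp(\tilde\Theta(D))$.

**Theorem 1.3 (Lower bound).** For every integer $m\ge1$ there is a constant $C$ with the following property. Let $D\ge2$, $D^Cd^m\le k\le d^{m+1}$ and $\epsilon^2\le1/(Ck)$. Every degree-$D$ learner with accuracy $\epsilon$ on $\mathcal C_k^+$ needs
$$n\ \ge\ \frac{dk}{\epsilon^2}\cdot\frac{d^m}{D^C}$$
examples.

For $D^C\le d$ and $k=\lceil D^Cd^m\rceil$, the bound is $dk^2/(\epsilon^2D^{O(1)})$. If also $\epsilon^2=1/(Ck)$, it is
$$n\ \ge\ \frac{d}{\epsilon^6D^{O(1)}}.$$
Here $\epsilon\le d^{-m/2}$, and $m$ is arbitrary. Taking $m\ge 2a/\delta$ gives the following consequence. *For all $a,\delta>0$ there is $c>0$ such that no learner of degree $d^c$ learns $\mathcal C^+$ from $d^a\epsilon^{-6+\delta}$ examples.*

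Our second result attains the exponent $6$.

**Theorem 1.4 (Algorithm).** There is an algorithm that draws $\tilde O(d^3/\epsilon^6)$ examples from any $f\in\mathcal C^+$, runs in time $\exp(O(\log^3(d/\epsilon)))$, and outputs $h$ with $\|h-f\|\le\epsilon$ with probability at least $9/10$.

Thus, up to factors $\mathrm{poly}(d)$ and logarithms, exhaustive search has error $n^{-1/4}$, quasi-polynomial time achieves $n^{-1/6}$, and low-degree learners cannot improve on the exponent $1/6$. Theorem 1.3 is unconditional within its model. For general algorithms it is evidence of hardness and not a proof.

### 1.3 Our Techniques

The hard network has $k$ random weight vectors, each with coefficient $\alpha$. When $k\gg d^m$, the moment tensors of order at most $2m$ have too many components for known methods to decompose them. The next nonzero tensor flattens to a matrix of side $d^{m+1}$. Its signal eigenvalues are typically about $\alpha$, and its sampling noise has norm about $\sqrt{d^{m+1}/n}$. This suggests the threshold $n=d^{m+1}/\alpha^2$.

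To prove it, we give the learner the low moments exactly and construct a dual certificate by exponential tilting. The certificate is defined by a recursion involving only tensor products and a low-degree projection. The main idea is to measure a vector-valued function $F$ by the $L_p$-norm of $\langle F(s),F(s')\rangle$ at two independent points. Hölder's inequality then controls the products, and hypercontractivity controls the projection.

The algorithm estimates the moment matrices of the network in increasing order. Positivity lets it confine each matrix to a subspace of dimension $\mathrm{poly}(d)/\epsilon^2$, where operator-norm accuracy $\epsilon^2/\mathrm{poly}(d)$ is enough. This costs $\mathrm{poly}(d)/\epsilon^6$ examples. ReLUs require about $\epsilon^{-4/3}$ moments, however, and errors accumulated over that many steps would spoil the exponent. A trace identity for symmetric tensors lets us advance from order $j$ to order $j+j/d$ in one step, so only $\tilde O(d)$ steps are needed.

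### 1.4 Related Work

The running time of [DKKZ20] was improved to quasi-polynomial in [DK20], to $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$ in [DK25], and to polynomial in [DDWZ26, Zhe26]. The ReLU lower bounds of [DKKZ20, GGJKK20, LZZ24] use coefficients of both signs. We know of no earlier proof of an information–computation gap for positive ReLU networks in the model of Definition 1.1.

Mondelli and Montanari [MM19] derived hardness for polynomial activations from a conjecture about tensor decomposition. Closest to our lower bound is the work of Wein [Wei23]. He proved low-degree hardness of recovering a distinguished component of a random order-$t$ tensor of rank above $d^{t/2}$. We follow his strategy, developed further in [SW25], of bounding low-degree correlation by a certificate in the underlying independent variables. Our setting differs in that the examples carry moments of every order, and the learner need not recover any component. The tilting identity we use is the one behind the classical Bhattacharyya bound.

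The recursive subspaces in our algorithm follow [LL22, DK25]. Refining a list of approximate directions across scales also appears in [DDWZ26]. The trace identity is the one that normalizes Werner's quantum cloning map [Wer98].

## 2 Preliminaries

**Notation.** For tensors, $\|\cdot\|$ is the Euclidean norm. For operators we write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The space of symmetric order-$j$ tensors over $\mathbb R^d$ is $\mathrm{Sym}^j$, and $\mathsf S_j$ is the orthogonal projection onto it. Running times refer to real arithmetic with eigendecompositions.

**Hermite analysis.** Let $h_j$ be the normalized Hermite polynomials. Let $H_j(x)\in\mathrm{Sym}^j$ be defined by $\langle H_j(x),w^{\otimes j}\rangle=h_j(\langle w,x\rangle)$ for unit $w$. Different orders are orthogonal, and $\mathbf E\langle H_j(x),T\rangle^2=\|\mathsf S_jT\|^2$. If $x\sim\mathcal N(\eta,I)$, then $\mathbf EH_j(x)=\eta^{\otimes j}/\sqrt{j!}$.

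Write $\phi=\sum_jc_jh_j$. Then $\sum_jc_j^2=1/2$, $c_j=0$ for odd $j>1$, and $c_j^2=\Theta(j^{-5/2})$ for even $j\ge2$ (see [DK24]).

**The cube.** For $s\in\{\pm1\}^d$ let $\chi_S(s)=\prod_{i\in S}s_i$. A polynomial $P$ of degree $t$ on the uniform cube satisfies $\|P\|_{L_p}\le(p-1)^{t/2}\|P\|_{L_2}$ for $p\ge2$ [O'D14]. Together with symmetrization, the case $t=1$ gives, for i.i.d. random variables $X_i$,
$$\Big\|\sum_{i=1}^n(X_i-\mathbf EX_i)\Big\|_{L_p}\le2\sqrt{pn}\,\|X_1\|_{L_p}.\tag{1}$$

## 3 Low-Degree Lower Bound

We prove the following average-case statement.

**Theorem 3.1 (Random networks).** For every $m\ge1$ there are $C,c>0$ such that the following holds. Let $D\ge2$ and $\alpha>0$, and suppose that
$$D^Cd^m\le k\le d^{m+1},\qquad n\le D^{-C}\min\{d^{m+1}\alpha^{-2},\ \alpha^{-4}\}.$$
Let $f(x)=\alpha\sum_{a=1}^k\phi(\langle s_a,x\rangle/\sqrt d)$, where the $s_a$ are independent and uniform in $\{\pm1\}^d$. With probability at least $0.99$ over $x_1,\dots,x_n$, every degree-$D$ learner satisfies
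$$\mathbf E_{s_1,\dots,s_k,\xi}\|h-f\|^2\ge c\,\alpha^2k.$$

**Remark 3.2.** The theorem also covers the scaling $\alpha=1/\sqrt k$, in which the random part of $f$ is as large as the noise. There, small constant error requires $k^2/D^C$ examples, although $f$ is described by $dk$ bits.

Throughout this section $\ell=2m+2$, $N=\binom d\ell$ and $p=2D$. Constants in $O(\cdot)$ depend only on $m$. For large $C$ the hypotheses imply $d\ge\ell$ and $k\ge2D$.

Let $\Pi$ be the projection onto polynomials of degree at most $2m$ in $s$. Define
$$G(s,x)=(I-\Pi)\,\phi(\langle s,x\rangle/\sqrt d),\qquad g(s)=\big(\alpha G(s,x_i)\big)_{i\le n},$$
$$\chi(s)=(\chi_S(s))_{1\le|S|\le2m},\qquad\psi(s)=(\chi_S(s))_{|S|=\ell}.$$
For fixed inputs, the label vector is an affine function of
$$V=\Big(\sum_a\chi(s_a),\ \sum_ag(s_a)+\xi\Big),\qquad \xi\sim\mathcal N(0,I_n).$$
We will show that degree-$D$ polynomials in $V$ cannot estimate $T=\frac1k\sum_a\psi(s_a)$. Note that $\mathbf E\|T\|^2=N/k$.

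For a function $F$ from the cube to a Euclidean space, set
$$[F]_q=\big\|\langle F(s),F(s')\rangle\big\|_{L_q}^{1/2},$$
where $s,s'$ are independent and uniform.

**Lemma 3.3 (Kernel norms).**

1. $[\cdot]_2$ satisfies the triangle inequality.
2. $[F_1\otimes\dots\otimes F_q]_2\le\prod_i[F_i]_p$ for $q\le D$.
3. $[\Pi F]_p\le p^m[F]_2$.

*Proof.* The quantity $[F]_2$ is the Schatten-4 norm of the matrix with columns $2^{-d/2}F(s)$, which gives the first claim. The kernel $\langle F(s),F(s')\rangle$ of a tensor product is the product of the kernels, so the second claim is Hölder's inequality. The kernel of $\Pi F$ is $\Pi\otimes\Pi$ applied to the kernel of $F$. It has degree at most $4m$ and no larger $L_2$-norm, so the third claim follows from hypercontractivity. ∎

The function that governs the problem is
$$F_1(s)=\big(\chi(s)/\sqrt k,\ g(s)\big).$$
It can be large at every point, but its kernel norm is small.

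**Lemma 3.4.** With probability at least $0.99$ over the inputs,
$$[F_1]_p^2\le D^{O(1)}\Big(\frac{d^m}k+\frac{n\alpha^2}{d^{m+1}}+\alpha^2\sqrt n\Big).$$

*Proof.* The kernel of $F_1$ is
$$\frac1k\langle\chi(s),\chi(s')\rangle+\alpha^2\sum_{i=1}^nG(s,x_i)G(s',x_i).$$
The polynomial $\langle\chi(s),\chi(s')\rangle$ has degree $4m$ and $L_2$-norm at most $d^m$. Its $L_p$-norm is therefore at most $p^{2m}d^m$.

Put $\rho=\langle s,s'\rangle/d$. Then
$$\Gamma(s,s'):=\mathbf E_x\,G(s,x)G(s',x)=\big((I-\Pi)\otimes(I-\Pi)\big)\sum_jc_j^2\rho^j.$$
The operator annihilates the terms with $j\le2m$, and $c_{2m+1}=0$. The remaining sum has absolute value at most $\rho^\ell$. By hypercontractivity, $I-\Pi$ has norm at most $2q^m$ on $L_q$ for $q\ge2$, and $\|\rho^\ell\|_{L_p}\le(\ell p/d)^{m+1}$. Hence $\|\Gamma\|_{L_p}\le D^{O(1)}d^{-m-1}$.

The same operator bound gives $\|G\|_{L_{2p}(s,x)}\le D^{O(1)}$. Apply (1) for each fixed pair $s,s'$, and then integrate over the pair. Jointly in $s,s'$ and the inputs, the sum $\sum_iG(s,x_i)G(s',x_i)$ has $L_p$-norm at most
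$$n\|\Gamma\|_{L_p}+2\sqrt{pn}\,\|G\|_{L_{2p}}^2\le D^{O(1)}\big(nd^{-m-1}+\sqrt n\big).$$
Markov's inequality over the inputs completes the proof. ∎

We now tilt the distribution, keeping the inputs fixed. For $\zeta=(\theta,\eta)$ let
$$\mathbf E_\zeta[\,\cdot\,]=\mathbf E[\,\cdot\ e^{\langle\zeta,V\rangle}]\,/\,\mathbf E\,e^{\langle\zeta,V\rangle}.$$
Under this law the $s_a$ and $\xi$ remain independent, and $\xi\sim\mathcal N(\eta,I)$. Each $s_a$ has density $e^{u}$ with respect to the uniform measure, where
$$u(s)=\langle\theta,\chi(s)\rangle+\langle\eta,g(s)\rangle-\text{const}.$$
Define the mean parameter
$$z=(z_1,z_2)=\big(\sqrt k\,\mathbf E_\zeta\chi(s_1),\ \eta\big).$$
Both $u$ and $z$ are $O(\|\zeta\|)$ as $\zeta\to0$. In such Taylor remainders, the constants may depend on all other parameters.

The next lemma shows that polynomials in $z$ have unbiased estimators of small norm. These estimators are allowed to see the hidden variables.

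**Lemma 3.5 (Lifting).** Let $\Psi$ be a tensor of order $j$, where $1\le j\le D$. There is a function $\Lambda$ of $(s_1,\dots,s_k,\xi)$ such that $\mathbf E_\zeta\Lambda=\langle\Psi,z^{\otimes j}\rangle$ for all $\zeta$, and $\mathbf E\Lambda^2\le2^jj!\,\|\Psi\|^2$. The functions obtained for different $j$ are orthogonal.

*Proof.* Symmetrizing $\Psi$ does not increase its norm, so assume that it is symmetric. Let $\Psi_{a,b}$ be its block with the first $a$ indices in the coordinates of $z_1$ and the last $b$ in those of $z_2$. Then
$$\langle\Psi,z^{\otimes j}\rangle=\sum_{a+b=j}\binom ja\langle\Psi_{a,b},z_1^{\otimes a}\otimes z_2^{\otimes b}\rangle,\qquad\|\Psi\|^2=\sum_{a+b=j}\binom ja\|\Psi_{a,b}\|^2.$$
Let $\bar\chi_a$ be the average of $\chi(s_{i_1})\otimes\dots\otimes\chi(s_{i_a})$ over tuples of distinct indices. Obtain $\Lambda$ by replacing $z_1^{\otimes a}$ with $k^{a/2}\bar\chi_a$ and $z_2^{\otimes b}$ with $\sqrt{b!}\,H_b(\xi)$. By independence, $\Lambda$ has the required mean under every tilt.

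Without tilting, $\chi$ has mean zero and identity covariance. Terms with different $(a,b)$ are therefore orthogonal, and
$$\mathbf E\Lambda^2=\sum_{a+b=j}\binom ja^2\frac{k^a}{\binom ka}\,b!\,\|\Psi_{a,b}\|^2.$$
Since $a\le k/2$, we have $k^a/\binom ka\le2^aa!$. This gives the bound. ∎

**Proposition 3.6 (Certificate).** Suppose that $\delta:=32Dp^{2m}[F_1]_p^2\le1/2$. Then every $\mathbb R^N$-valued polynomial $P$ of degree at most $D$ satisfies
$$\mathbf E\|P(V)-T\|^2\ge N/k-2\delta\sqrt N.$$

*Proof.* We first expand the tilted density in powers of $z$. Since $\Pi g=0$, we have $(I-\Pi)u=\langle\eta,g\rangle$. Since $e^u$ is a density, $\Pi(e^u-1)=\langle\mathbf E_\zeta\chi(s_1),\chi\rangle$. Adding these identities gives
$$u=\langle F_1,z\rangle-\Pi(e^u-1-u).\tag{2}$$
Define $F_j$ for $2\le j\le D$, and $R_j$ for $1\le j\le D$, by
$$F_j=-\Pi\sum_{q\ge2}\frac1{q!}\sum_{j_1+\dots+j_q=j}F_{j_1}\otimes\dots\otimes F_{j_q},\qquad R_j=\sum_{q\ge1}\frac1{q!}\sum_{j_1+\dots+j_q=j}F_{j_1}\otimes\dots\otimes F_{j_q},$$
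where all $j_i\ge1$. The last term of (2) is at least quadratic in $u$, so each substitution into (2) determines one more order of $u$. By induction,
$$u=\sum_{j=1}^D\langle F_j,z^{\otimes j}\rangle+O(\|\zeta\|^{D+1}),\qquad e^u=1+\sum_{j=1}^D\langle R_j,z^{\otimes j}\rangle+O(\|\zeta\|^{D+1}).\tag{3}$$

Next we bound the coefficients. Put $r=1/(4p^m[F_1]_p)$ and $\sigma_J=\sum_{j\le J}r^j[F_j]_p$. We claim that $\sigma_J\le1/(2p^m)$ for all $J\le D$. This holds for $J=1$. If it holds for $J-1$, then Lemma 3.3 gives
$$\sigma_J\le\frac1{4p^m}+p^m\sum_{q\ge2}\frac{\sigma_{J-1}^q}{q!}\le\frac1{4p^m}+p^m\sigma_{J-1}^2\le\frac1{2p^m}.$$
Another application of Lemma 3.3 gives $r^j[R_j]_2\le e^{\sigma_D}-1\le1$.

Let $\Psi_j=\mathbf E_s[\psi(s)\otimes R_j(s)]$. The kernel $\langle\psi(s),\psi(s')\rangle$ has $L_2$-norm $\sqrt N$. By Cauchy–Schwarz,
$$\|\Psi_j\|^2=\mathbf E_{s,s'}\langle\psi(s),\psi(s')\rangle\langle R_j(s),R_j(s')\rangle\le\sqrt N\,[R_j]_2^2\le\sqrt N\,r^{-2j}.$$
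Apply Lemma 3.5 to each of the $N$ coordinates of each $\Psi_j$, and sum over $j$. This produces a random vector $\Lambda\in\mathbb R^N$ with
$$\mathbf E\|\Lambda\|^2\le\sqrt N\sum_{j=1}^D(2D/r^2)^j=\sqrt N\sum_{j=1}^D\delta^j\le2\delta\sqrt N.$$

Finally, $\mathbf E_\zeta T=\mathbf E_s[\psi e^u]$ and $\mathbf E_s\psi=0$. By (3), $\mathbf E_\zeta[T-\Lambda]=O(\|\zeta\|^{D+1})$, and hence
$$\mathbf E\big[(T-\Lambda)e^{\langle\zeta,V\rangle}\big]=O(\|\zeta\|^{D+1}).$$
Differentiating at $\zeta=0$ shows that $T-\Lambda$ is orthogonal to every polynomial in $V$ of degree at most $D$. Therefore
$$\mathbf E\|P-T\|^2=\mathbf E\|T\|^2-2\,\mathbf E\langle P,\Lambda\rangle+\mathbf E\|P\|^2\ge N/k-\mathbf E\|\Lambda\|^2.\qquad∎$$

*Proof of Theorem 3.1.* Write $\phi(\langle s,x\rangle/\sqrt d)=\sum_S\chi_S(s)\phi_S(x)$. With $\rho=\langle s,s'\rangle/d$, we have
$$\langle\phi_S,\phi_{S'}\rangle=\mathbf E_{s,s'}\,\chi_S(s)\chi_{S'}(s')\sum_jc_j^2\rho^j.$$
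Since $\rho$ depends only on the products $s_is_i'$, the functions $\phi_S$ are orthogonal. Every power of $\rho$ has nonnegative Fourier coefficients. So the common value $\lambda=\|\phi_S\|^2$ for $|S|=\ell$ is at least $c_\ell^2\,\ell!/d^\ell$. As $N\ge(d/\ell)^\ell$, we get $\lambda N\ge c_\ell^2\,\ell!/\ell^\ell$.

For $|S|=\ell$ we have $\langle f,\phi_S\rangle=\lambda\alpha k\,T_S$. Given a degree-$D$ learner, put $P_S=\langle h,\phi_S\rangle/(\lambda\alpha k)$. This is a polynomial of degree at most $D$ in $V$. Bessel's inequality gives
$$\|h-f\|^2\ge\lambda\alpha^2k^2\|P-T\|^2.$$

Choose $C$ so large that Lemma 3.4 gives $\delta\le1/(4\ell^{m+1})$. Since $k\le d^{m+1}\le\ell^{m+1}\sqrt N$, Proposition 3.6 yields $\mathbf E\|P-T\|^2\ge N/(2k)$. Hence $\mathbf E\|h-f\|^2\ge\lambda N\alpha^2k/2$, as required. ∎

*Proof of Theorem 1.3.* Let $c$ be as in Theorem 3.1 and take $\alpha^2=2\epsilon^2/(ck)$. If $\epsilon^2\le c/(2k)$, then $\alpha\le1/k$, so the random network lies in $\mathcal C_k^+$. Also $\alpha^{-2}\ge d^{2m}\ge d^{m+1}$, so the minimum in Theorem 3.1 equals $ckd^{m+1}/(2\epsilon^2)$. Below the corresponding sample size, the average squared error is at least $0.99\cdot2\epsilon^2>\epsilon^2$. Enlarging $C$ absorbs the constants. ∎

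## 4 Sample-Efficient Learning Algorithm

We prove Theorem 1.4, assuming $d\ge2$ and $\epsilon\le1/2$. Let $\mu=\sum_i\alpha_i\delta_{w_i}$. For a measure $\nu$ on the sphere, define the positive semidefinite operator
$$M_j(\nu)=\int w^{\otimes j}(w^{\otimes j})^\top\,d\nu(w)$$
on $\mathrm{Sym}^j$, and let $M_j=M_j(\mu)$. Then $\operatorname{tr}M_j\le1$. Viewing $H_{2j}(x)$ as an operator on $\mathrm{Sym}^j$, we have
$$f(x)=\mathbf E[y]+\langle\mathbf E[yx],x\rangle+\sum_{j\ge1}c_{2j}\langle M_j,H_{2j}(x)\rangle,\qquad\mathbf E[yH_{2j}(x)]=c_{2j}M_j.\tag{4}$$

Set $J=\lceil\epsilon^{-4/3}\rceil$ and $L=\lceil C_0\log(d/\epsilon)\rceil$, where $C_0$ is a large constant. The algorithm advances from order $i$ to order $i^+=i+\lceil(i+1)/d\rceil$. It uses the parameters
$$q_i=\min(i+1,d),\qquad\gamma_i=\frac{i^+-i}{2(i+1)},\qquad A_i=\epsilon^2(i+1)^{3/2},\qquad a_i=\frac{\gamma_iA_i}4.$$
Note that $1/(2q_i)\le\gamma_i\le1/2$ and $A_{i^+}\ge(1+2\gamma_i)A_i$.

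**Lemma 4.1 (Trace growth).** If $B\succeq0$ acts on $\mathrm{Sym}^i$ and $i<j\le i^+$, then
$$\operatorname{tr}\big(\mathsf S_j(B\otimes I)\big)\le e\Big(1+\frac d{i+1}\Big)\operatorname{tr}B.$$

*Proof.* We have $\mathsf S_t=\frac1t\big(I+\sum_{b<t}(b\ t)\big)(\mathsf S_{t-1}\otimes I)$, where $(b\ t)$ swaps two factors. Tracing out the last factor gives $\frac{d+t-1}t\mathsf S_{t-1}$. So the left side equals $\operatorname{tr}B\cdot\prod_{t=i+1}^j(1+\frac{d-1}t)$. Now use $j-i-1\le(i+1)/d$. ∎

The next two lemmas are proved in Appendix A. The first estimates a moment matrix on a known subspace.

**Lemma 4.2 (Estimation).** Let $1\le j\le2J$ and $a\ge\epsilon^2/(8d)$. Let $P$ project onto a given subspace $W\subseteq\mathrm{Sym}^j$ of dimension $O(d^2/\epsilon^2)$. From $O(L^3j^{5/2}\dim W/a^2)$ fresh examples one can compute $\hat M\succeq0$ on $W$ such that, with probability at least $1-e^{-L}$,
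$$\operatorname{tr}\hat M\le1,\qquad\|\hat M-PM_jP\|_{\rm op}\le2a.$$

The second lemma controls the running time, by replacing $\mathrm{Sym}^j$ with a subspace of quasi-polynomial dimension. A finite set $\mathcal V$ of unit vectors *covers $w$ at scale $r$* if $\operatorname{dist}(w,\mathbb Rv)^2\le L/(r+1)$ for some $v\in\mathcal V$. Define
$$U_j(\mathcal V)=\operatorname{span}\big\{(v+bu)^{\otimes j}:\ v\in\mathcal V,\ b\in\{0,\dots,j\},\ u\in\mathbb Z_{\ge0}^d,\ \|u\|_1\le24L\big\}.$$

**Lemma 4.3 (Covers).** Let $1\le j\le2J$ and $j+1\le4(r+1)$.

1. If $\mathcal V$ covers a unit vector $w$ at scale $r$, then $\operatorname{dist}(w^{\otimes j},U_j(\mathcal V))^2\le2^{-24L}$.
2. Let $B\succeq0$ on $\mathrm{Sym}^j$ have trace at most $3d$ and rank $O(d^2/\epsilon^2)$. From $B$ and $\mathcal V$ one can compute a set $\mathcal V'$ of size at most $e^{O(L^2)}|\mathcal V|$. It covers at scale $j$ every unit $w$ that $\mathcal V$ covers at scale $r$ and that satisfies $\langle w^{\otimes j},Bw^{\otimes j}\rangle\ge\epsilon^2$.

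**Algorithm 1.**

1. Set $i=r=0$, $B_0=1$ and $\mathcal V=\{e_1\}$.
2. While $i<J$, draw a fresh batch of examples and do the following.
   - For each $j\in(i,i^+]$, compress $B_i\otimes I$ to $U_j(\mathcal V)$. Let $W_j$ be the span of its eigenvectors with eigenvalue at least $a_i$. Compute $\hat M_j$ on $W_j$ by Lemma 4.2 with $a=a_i$.
   - Set $B_{i^+}=(1+1/\gamma_i)\hat M_{i^+}$, and then $i\leftarrow i^+$.
   - If $i+1\ge2(r+1)$, update $\mathcal V$ by Lemma 4.3(2) with $B=B_i$, and set $r\leftarrow i$.
3. Estimate $\mathbf E[y]$ and $\mathbf E[yx]$ from $O(d/\epsilon^2)$ examples. Substitute all estimates into (4), truncate at $j=J$, and output the result $h$.

*Proof of Theorem 1.4.* The subspaces in each iteration are determined before its batch is drawn. There are at most $2J$ calls to Lemma 4.2, so all succeed with probability at least $0.99$. Assume that they do.

We claim that at the start of each iteration there is a restriction $\mu'$ of $\mu$ to some of its atoms such that:

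- **(I1)** $\mathcal V$ covers every atom of $\mu'$ at scale $r$.
- **(I2)** $M_i(\mu')\preceq B_i+A_iI$ and $\operatorname{tr}B_i\le3q_i$.
- **(I3)** $\|M_j(\mu-\mu')\|_F\le4\sqrt{A_r}$ for all $j\ge r$.

Initially these hold with $\mu'=\mu$. At the start of each iteration $i+1<2(r+1)$, so Lemma 4.3 applies to every $j\in(i,i^+]$.

*The subspaces.* Fix such a $j$. Let $M'=M_j(\mu')$, let $P$ project onto $W_j$, and let $Q=I-P$ on $\mathrm{Sym}^j$. By Lemma 4.1 and (I2), the compressed operator has trace at most $3eq_i(1+\frac d{i+1})\le6ed$. Hence
$$\dim W_j\le6ed/a_i=O(d^2/\epsilon^2).\tag{5}$$

Since $ww^\top\preceq I$, we have $M'\preceq M_i(\mu')\otimes I\preceq B_i\otimes I+A_iI$. So the quadratic form of $M'$ is at most $A_i+a_i$ on unit vectors of $U_j(\mathcal V)$ orthogonal to $W_j$. On unit vectors orthogonal to $U_j(\mathcal V)$ it is at most $2^{-24L}\le a_i$, by (I1) and Lemma 4.3(1). The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus
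$$\|QM'Q\|_{\rm op}\le A_i+2a_i.\tag{6}$$

*Accuracy.* By (6),
$$\|M'-PM'P\|_F^2\le2\|QM'\|_F^2\le2\|QM'Q\|_{\rm op}\operatorname{tr}M'=O(A_i).$$
By (I3), the bound $O(A_i)$ persists when $M'$ is replaced by $M_j$ on the left. The operator $\hat M_j-PM_jP$ has trace norm at most $2$ and operator norm at most $2a_i$, so its squared Frobenius norm is at most $4a_i$. Therefore
$$\|\hat M_j-M_j\|_F^2=O(\epsilon^2j^{3/2}).\tag{7}$$

*Maintaining the invariants.* Take $j=i^+$ and $\gamma=\gamma_i$. Using $M'\preceq M_j$ and (6),
$$M'\preceq(1+1/\gamma)PM'P+(1+\gamma)QM'Q\preceq B_j+\tfrac{1+\gamma}2A_iP+(1+\gamma)\big(1+\tfrac\gamma2\big)A_iQ.$$
Both scalar coefficients are at most $(1+2\gamma)A_i\le A_j$. Also $\operatorname{tr}B_j\le1+2q_i\le3q_j$. This proves (I2).

If the cover is updated, remove from $\mu'$ the part $\nu$ on which $\langle w^{\otimes j},B_jw^{\otimes j}\rangle<\epsilon^2$. This preserves (I2), and Lemma 4.3(2) gives (I1). Moreover,
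$$\|M_j(\nu)\|_F^2\le\operatorname{tr}\big(M_j(\nu)(B_j+A_jI)\big)\le\epsilon^2+A_j\le2A_j.$$
The quantity $\|M_t(\nu)\|_F^2=\iint\langle w,w'\rangle^{2t}\,d\nu\,d\nu$ is nonincreasing in $t$. Since $A_j\ge2^{3/2}A_r$, we have $4\sqrt{A_r}+\sqrt{2A_j}\le4\sqrt{A_j}$. This proves (I3).

*Total error.* With probability at least $0.99$, the constant and linear terms contribute squared error $O(\epsilon^2)$. By (4) and (7),
$$\|h-f\|^2\le O(\epsilon^2)+\sum_{j\le J}O(j^{-5/2}\cdot\epsilon^2j^{3/2})+\sum_{j>J}O(j^{-5/2})=O(\epsilon^2L).$$

*Examples.* By (5) and Lemma 4.2, the batch at order $i$ has size
$$O\Big(\frac{L^3d\,(i+1)^{5/2}}{a_i^3}\Big)=O\Big(\frac{L^3d}{\epsilon^6}\cdot\frac{q_i^3}{(i+1)^2}\Big).$$
The last factor sums to $O(d^2)$ over $i<d$. Each later dyadic range of orders contains $O(d)$ iterations, so the remaining terms also sum to $O(d^2)$. The total is $O(L^3d^3/\epsilon^6)$. Rescaling $\epsilon$ by $O(\sqrt L)$ gives the stated bound.

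*Running time.* The cover is updated $O(L)$ times, so $|\mathcal V|\le e^{O(L^3)}$. We store tensors as combinations of the powers that span $U_j(\mathcal V)$. All the required matrices are then explicit:
$$\langle v^{\otimes j},v'^{\otimes j}\rangle=\langle v,v'\rangle^j,\qquad\langle v^{\otimes j},(B_i\otimes I)v'^{\otimes j}\rangle=\langle v^{\otimes i},B_iv'^{\otimes i}\rangle\langle v,v'\rangle^{j-i}.$$
The number $\binom{2j}j\langle v^{\otimes j},H_{2j}(x)v'^{\otimes j}\rangle$ is the coefficient of $b^j$ in the polynomial $\langle H_{2j}(x),(v+bv')^{\otimes2j}\rangle$, and is found by interpolation. Training, and evaluating $h$, therefore take time $e^{O(L^3)}$. ∎

## 5 Conclusions and Future Directions

Positive coefficients remove the superpolynomial barrier of [DKKZ20], but a polynomial barrier remains. Low-degree learners need $\epsilon^{-6}$ examples where $\epsilon^{-4}$ suffice statistically, and the exponent $6$ is attainable in quasi-polynomial time.

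Three questions remain open. Can the exponent $6$ be attained in polynomial time? Can the factor $d^3$ be lowered to $d$? Does a similar gap hold for exact labels? Our certificate uses the label noise.

## Appendix A: Omitted Proofs from Section 4

### A.1 Estimating a Moment Matrix

**Fact A.1 ([Min18]).** Let $Y$ be a random symmetric $r\times r$ matrix, and let $v\ge\|\mathbf EY^2\|_{\rm op}$ be known. From $n$ independent copies of $Y$ one can compute, in polynomial time, a symmetric estimate of $\mathbf EY$ whose operator-norm error is $O(\sqrt{v\log(2r/\delta)/n})$ with probability at least $1-\delta$.

*Proof of Lemma 4.2.* Let $\bar y$ be $y$ clipped to $[-L,L]$, and let $Y=\bar y\,PH_{2j}(x)P/c_{2j}$. The function $f$ is $1$-Lipschitz with mean in $[0,1]$, so $y$ is $O(1)$-subgaussian. By (4) and Bessel's inequality,
$$\|\mathbf EY-PM_jP\|_F\le\|y-\bar y\|_{L_2}/|c_{2j}|\le e^{-\Omega(L^2)}j^{5/4}\le a/2.$$
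For a unit vector $X\in W$ and an orthonormal basis $(X_b)$ of $W$,
$$\mathbf E\|YX\|^2\le\frac{L^2}{c_{2j}^2}\sum_b\mathbf E\langle H_{2j}(x),X\otimes X_b\rangle^2\le\frac{L^2\dim W}{c_{2j}^2}.$$
Fact A.1 therefore gives $\tilde M$ with $\|\tilde M-PM_jP\|_{\rm op}\le a$ from the stated number of examples.

Obtain $\hat M$ by replacing each eigenvalue $\lambda$ of $\tilde M$ with $\max(\lambda-a,0)$. Weyl's inequality gives $\operatorname{tr}\hat M\le\operatorname{tr}(PM_jP)\le1$. All eigenvalues of $\tilde M$ are at least $-a$, so $\|\hat M-\tilde M\|_{\rm op}\le a$. ∎

### A.2 Refining the Cover

**Lemma A.2 (List recovery).** Let $\kappa=10^{-4}$. Given an order-$t$ tensor $X$ over $\mathbb R^d$, one can compute in time $d^{O(t)}$ a list of $d^{O(t)}$ vectors in the unit ball with the following property. Every unit vector $u$ with
$$\langle X,u^{\otimes t}\rangle^2>(1+\kappa)^{-t}\|X\|^2$$
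is within distance $1/10$ of the list.

*Proof.* We use induction on $t$. If $t=0$ or $X=0$, no such $u$ exists. Otherwise let $X_g$ denote the contraction of the first index of $X$ with $g$. Choose an orthonormal basis $(e_i)$ in which the tensors $X_{e_i}$ are orthogonal. Put $\rho_i=\|X_{e_i}\|^2/\|X\|^2+1/d$, so that $\sum_i\rho_i=2$, and let $K=4\cdot10^4$.

The list is the union of:

- the lists for all $X_{e_i}$;
- the lists for all $X_g$, where $g$ is a signed sum of $K$ distinct vectors $e_i/\sqrt{\rho_i}$;
- a $0.01$-net of the unit ball in the span of each set of fewer than $K$ basis vectors.

The recursion has branching factor $d^{O(1)}$, which gives the size and time bounds.

Fix $u$ as in the statement. Define $z$ by $z_i=\langle X_{e_i},u^{\otimes(t-1)}\rangle$, so that $\langle z,u\rangle=\langle X,u^{\otimes t}\rangle$. Let $I=\{i:z_i^2\ge2\rho_i\|z\|^2/K\}$. There are three cases.

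If $\|z\|^2\ge(1+\kappa)\langle z,u\rangle^2$, then $\sum_iz_i^2>(1+\kappa)^{1-t}\sum_i\|X_{e_i}\|^2$. So the induction hypothesis applies to some $X_{e_i}$.

If $|I|\ge K$, let $g$ be the sum of $\operatorname{sign}(z_i)e_i/\sqrt{\rho_i}$ over $K$ elements of $I$. Then $\|X_g\|^2\le K\|X\|^2$ and
$$\langle X_g,u^{\otimes(t-1)}\rangle^2=\langle g,z\rangle^2\ge2K\|z\|^2\ge2K\langle X,u^{\otimes t}\rangle^2.$$
So the induction hypothesis applies to $X_g$.

Otherwise $u$ is within $\sqrt\kappa=0.01$ of the line through $z$, and $z/\|z\|$ is within $2/\sqrt K=0.01$ of $\operatorname{span}\{e_i:i\in I\}$. One of the nets then contains a point within $0.03$ of $u$. ∎

*Proof of Lemma 4.3.* Let $v\in\mathcal V$ cover $w$. After changing the sign of $w$ if necessary, write $w=v\cos\theta+u\sin\theta$, where $u\perp v$ is a unit vector and $0\le\theta\le\pi/2$. Then $\sin^2\theta\le4L/(j+1)$. Let $p_t=\Pr[\mathrm{Bin}(j,\sin^2\theta)=t]$.

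Decompose $\mathrm{Sym}^j$ orthogonally according to the number $t$ of factors lying in $v^\perp$. The $t$-th component is represented by the linear map
$$\Delta_t(z^{\otimes j})=\binom jt^{1/2}\langle z,v\rangle^{j-t}\,(z-\langle z,v\rangle v)^{\otimes t}.$$
By the binomial theorem, $X\mapsto(\Delta_tX)_t$ is an isometry. Also $\Delta_t(w^{\otimes j})=\sqrt{p_t}\,u^{\otimes t}$.

For part 1, interpolation in $b$ and polarization show that $U_j(\mathcal V)$ contains $\mathsf S_j(v^{\otimes(j-t)}\otimes X)$ for every tensor $X$ of order $t\le\min(j,24L)$. The binomial distribution has mean at most $4L$, so the Chernoff bound gives
$$\operatorname{dist}(w^{\otimes j},U_j(\mathcal V))^2\le\sum_{t>24L}p_t\le2^{-24L}.$$

For part 2, use an eigendecomposition to write $B=\sum_hX_hX_h^\top$. For every $v\in\mathcal V$, every $h$, and every $t\le j$ in $[L/4,24L]$, apply Lemma A.2 to $\Delta_tX_h$. The formula above computes this tensor from the stored form of $X_h$. Let $\mathcal V'$ consist of $\mathcal V$ and the normalizations of all nonzero vectors $av+bu'$. Here $u'$ ranges over the resulting lists for $v$, and $a,b\in[0,1]$ are multiples of $1/(10(j+1))$. Then $|\mathcal V'|\le e^{O(L^2)}|\mathcal V|$.

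Suppose that $\langle w^{\otimes j},Bw^{\otimes j}\rangle\ge\epsilon^2$. If $\sin^2\theta\le L/(j+1)$, then $v$ already covers $w$ at scale $j$. Otherwise the binomial mean lies in $[L/2,4L]$, and the values $t\notin[L/4,24L]$ have total probability at most $2e^{-L/16}$.

The vector $(\langle X_h,w^{\otimes j}\rangle)_h$ has norm at least $\epsilon$. Those values of $t$ contribute at most $\sqrt{6d\,e^{-L/16}}\le\epsilon/2$ to this norm. By Cauchy–Schwarz,
$$\sum_h\sum_{t\in[L/4,24L]}\langle\Delta_tX_h,u^{\otimes t}\rangle^2\ge\frac{\epsilon^2}4,\qquad\text{while}\qquad\sum_{h,t}\|\Delta_tX_h\|^2\le3d.$$
So some $h$ and some $t$ in this range satisfy
$$\langle\Delta_tX_h,u^{\otimes t}\rangle^2>\frac{\epsilon^2}{13d}\|\Delta_tX_h\|^2\ge(1+\kappa)^{-t}\|\Delta_tX_h\|^2,$$
where the last inequality holds for large $C_0$. The corresponding list contains $u'$ with $\|u-u'\|\le1/10$. Rounding $\cos\theta$ and $\sin\theta$ to the grid gives
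$$\|w-av-bu'\|\le\frac{\sin\theta}{10}+\frac{1}{5(j+1)}\le\sqrt{\frac L{j+1}}.$$
The right side is less than $1$ in this case, so $av+bu'\ne0$. Hence $\mathcal V'$ covers $w$ at scale $j$. ∎
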